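\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\def\cA{\mathcal{A}} \def\cB{\mathcal{B}} \def\cH{\mathcal{H}}
\def\cI{\mathcal{I}} \def\cP{\mathcal{P}} \def\cV{\mathcal{V}}
\def\RR{\mathbb{R}} \def\EE{\mathbb{E}}
\def\X{\mathbf{X}} \def\Xs{\mathbf{X}^\star} \def\Y{\mathbf{Y}} \def\Z{\mathbf{Z}}
\def\W{\mathbf{W}} \def\E{\mathbf{E}} \def\G{\mathbf{G}} \def\bH{\mathbf{H}}
\def\br{\bm{r}} \def\bs{\bm{s}} \def\y{\bm{y}} \def\e{\bm{e}} \def\g{\bm{g}}
\def\eps{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\tr}{tr}

\title{Stochastic Tensor Iterative Hard Thresholding\\ under the Restricted Isometry Property Alone}
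\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic tensor iterative hard thresholding (StoTIHT) is a simple method for recovering a tensor of low Tucker rank from linear measurements. Its published analysis assumes a tensor restricted isometry property (TRIP) and a nearly optimal low-rank projection, which the truncated higher-order SVD (HOSVD) is not guaranteed to provide. We remove the second assumption. For tensors of order $d$, side $n$ and rank $r$, StoTIHT with the HOSVD converges linearly from any starting point, for every TRIP constant $\delta<1$, when the thresholding rank and the rank in the TRIP are of order $(rn^{d-1}/(1-\delta))^{1/d}$. We show that this rank is optimal up to a constant factor. We then select the subspaces from two independent halves of each batch. With this change, rank $O(r)$ suffices for every ensemble with a Johnson--Lindenstrauss concentration inequality. In particular, for $r^{d-1}\le n$, we obtain uniform exact recovery from $O(rn^{d/2}\log^4 n)$ randomly signed Fourier-type measurements.
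\end{abstract}

\section{Introduction}

Multiway data in imaging, video processing and statistics can often be modeled by tensors of low Tucker rank~\cite{kolda}. Recovering such a tensor from few linear measurements is harder than the corresponding matrix problem, because best low-rank tensor approximation is NP-hard~\cite{hillar}. The usual substitute is the truncated higher-order singular value decomposition (HOSVD)~\cite{hosvd}, which for order $d$ is only guaranteed to be within a factor $\sqrt d$ of optimal.

Iterative hard thresholding~\cite{blumensath} was extended to tensors by Rauhut, Schneider and Stojanac~\cite{rss}. They proved convergence of their algorithm, TIHT, under a tensor restricted isometry property (TRIP), which they verified for subgaussian and randomized Fourier maps. They also had to assume that each truncation is optimal up to a factor close to one, and they identified this assumption as the main gap in the theory. It is still made in recent work such as~\cite{trim}. Grotheer, Li, Ma, Needell and Qin~\cite{source} combined TIHT with the stochastic method of~\cite{nguyen} to obtain StoTIHT. Their linear convergence theorem has the same two assumptions.

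Other guarantees use more than the TRIP. The general theorem of Chen, Raskutti and Yuan~\cite{chen} on projected gradient descent bounds the unprojected Hessian on low-rank tensors, and their Gaussian result for $n\times n\times n$ tensors of rank $r$ uses order $rn^2$ measurements. Factored and Riemannian methods~\cite{han,tong,luo} converge locally. For isotropic Gaussian measurements, a spectral initialization reaches their basin with $n^{d/2}$ measurements, multiplied by powers of the rank and of the condition number of the unknown tensor. The low-degree lower bound of~\cite{luo} suggests that the exponent $d/2$ is optimal for efficient algorithms. Finally, \cite{cai} states that under the TRIP one HOSVD step gives an adequate initialization. Theorem~\ref{thm:sharp} below shows that the TRIP by itself cannot guarantee this.

We improve the theorem of~\cite{source} as follows.
\begin{enumerate}
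\item StoTIHT with the HOSVD converges globally and linearly under the TRIP alone, for every TRIP constant below one, provided that it thresholds at a sufficiently large rank (Theorem~\ref{thm:main}). The measurement operator is deterministic, and arbitrary noise is allowed.
\item The required rank, of order $(rn^{d-1})^{1/d}$, is sharp. Below it there are operators satisfying the TRIP for which the algorithm never leaves zero, whatever the stepsizes (Theorem~\ref{thm:sharp}).
\item A split-batch variant works at rank $O(r)$ for all ensembles that satisfy a pointwise concentration inequality (Theorem~\ref{thm:split}). It attains the exponent $d/2$ for fast structured measurements and for subgaussian measurements with unknown covariance. Its guarantee is uniform and does not depend on the conditioning of the unknown tensor.
\end{enumerate}

Two ideas come from earlier work. Thresholding above the true rank was used by Jain, Tewari and Kar~\cite{jain}, and later in~\cite{shen,chen}. Removing the diagonal bias of a Gram matrix by using only products of distinct samples is known from spectral initializations~\cite{montanari,xia,tong}. Our main observation is that the TRIP at a higher rank limits the number of large singular values of an unfolded gradient, although the gradient itself may have very large norm.

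Section~\ref{sec:prel} fixes notation, Section~\ref{sec:prob} states the problem, and Section~\ref{sec:alg} describes the algorithms. The three theorems are proved in Sections~\ref{sec:conv}, \ref{sec:sharp} and~\ref{sec:split}, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prel}

For $\X\in\RR^{n_1\times\cdots\times n_d}$, let $\X^{\{k\}}$ be the mode-$k$ unfolding and $\col_k(\X)$ its column space. We write $\rank(\X)\le\br=(r_1,\dots,r_d)$ if $\dim\col_k(\X)\le r_k$ for all $k$. The symbol $\|\cdot\|$ denotes the Frobenius or Euclidean norm. For a matrix $Q$, we abbreviate the mode-$k$ product $\X\times_kQ$ as $Q_{[k]}\X$. All projectors are orthogonal.

The \emph{truncated HOSVD} of rank $\bs$ is
\[
\cH_{\bs}(\Y)=\Y\times_1P_1\cdots\times_dP_d,
\]
where $P_k$ projects onto $s_k$ leading left singular vectors of $\Y^{\{k\}}$. Ties are broken arbitrarily.

By the \emph{cubic case} we mean $d\ge3$ and $n_k=n$, $r_k=r$, $s_k=s$ for all $k$. In this case, the tensors of rank at most $3\bs$ and norm at most one are exactly
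\begin{equation}\label{eq:param}
\mathbf S\times_1U_1\cdots\times_dU_d,\qquad \|\mathbf S\|\le1,\quad U_k\in\RR^{n\times3s},\quad\|U_k\|_{\rm op}\le1 .
\end{equation}
This expression is multilinear in $d+1$ arguments of total dimension
\[
D\triangleq(3s)^d+3dns.
\]
We will combine it with a standard net argument.

\begin{Lemma}\label{lem:net}
Consider $p$ normed spaces of total dimension $D_0$. The product of their unit balls contains a set $\mathcal N$ of at most $(4p+1)^{D_0}$ points such that every $p$-linear form $\Phi$ has norm at most $2\max_{\mathcal N}|\Phi|$.
\end{Lemma}

\begin{proof}
Take the product of $1/(2p)$-nets of the unit balls, whose sizes are given by the volume bound. Replacing the arguments by net points one at a time gives $\|\Phi\|\le\max_{\mathcal N}|\Phi|+\|\Phi\|/2$.
\end{proof}

\section{Problem Formulation}\label{sec:prob}

We observe $\y=\cA(\Xs)+\e\in\RR^m$, where $\cA$ is linear, $\rank(\Xs)\le\br$, and $\e$ is an arbitrary error vector. The $m=Mb$ measurements are divided into $M$ batches of size $b$. Batch $i$ has operator $\cA_{b_i}$, data $\y_{b_i}$, error $\e_{b_i}$ and cost
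\[
f_i(\X)=\frac1{2b}\|\y_{b_i}-\cA_{b_i}(\X)\|^2 .
\]
StoTIHT draws batch $i$ with probability $p(i)>0$, takes a gradient step on $f_i$, and truncates the result.

Theorem 5.1 of~\cite{source} assumes the TRIP with constant $\delta$ at rank $3\br$, and a rank-$\br$ truncation that is within a factor $\eta$ of optimal. Its contraction coefficient is
\begin{equation}\label{eq:old}
2\sqrt{1-(2-\mu\alpha_0)\mu(1-\delta)}+\sqrt{\eta^2-1}\,\sqrt{1+2\mu^2\alpha_0(1+\delta)-2\mu(1-\delta)},
\end{equation}
where $\mu$ is the stepsize and $\alpha_0=\max_i 2(1+\delta)/(Mp(i))\ge2$. The second term is small only when $\eta$ is close to one. Moreover, the first term is at least $2\sqrt{1-(1-\delta)/\alpha_0}\ge\sqrt2$ for every $\mu$. Our goal is a coefficient below one for the HOSVD itself.

\section{The Proposed Algorithms}\label{sec:alg}

Option I of Algorithm~\ref{alg} is the StoTIHT algorithm of~\cite{source}, run at a \emph{working rank} $\bs$ with $1\le r_k\le s_k\le n_k$. Option II differs only in how it selects the subspaces. It takes $b$ even and writes $f_i=(f_i'+f_i'')/2$, where $f_i'$ and $f_i''$ are the costs of the two halves of the batch, each normalized by its own size.

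\begin{algorithm}[H]
\caption{StoTIHT (Option I) and split-batch StoTIHT (Option II)}\label{alg}
\begin{algorithmic}[1]
\State\textbf{Input:} $\bs$, $\mu$, $p(i)$, and $\X^0$ of rank at most $\bs$, for example $\X^0=\mathbf 0$.
\For{$t=0,1,\dots,T-1$}
\State Draw $i\in[M]$ with probability $p(i)$ and set $\gamma_i=\mu/(Mp(i))$.
\State $\Y=\X^t-\gamma_i\nabla f_i(\X^t)$.
\State \textbf{Option I:} $\Gamma_k=\Y^{\{k\}}(\Y^{\{k\}})^\top$ for $k\in[d]$.
\State \textbf{Option II:} with $\Y'=\X^t-\gamma_i\nabla f_i'(\X^t)$ and $\Y''=\X^t-\gamma_i\nabla f_i''(\X^t)$,
\Statex\hspace{3em} let $\Gamma_k$ be the symmetric part of $(\Y')^{\{k\}}((\Y'')^{\{k\}})^\top$ for $k\in[d]$.
\State Let $P_k$ project onto eigenvectors of the $s_k$ algebraically largest eigenvalues of $\Gamma_k$.
\State $\X^{t+1}=\Y\times_1P_1\cdots\times_dP_d$.
\EndFor
\end{algorithmic}
\end{algorithm}

Under Option I we have $\X^{t+1}=\cH_{\bs}(\Y)$. An output of rank $\br$ can be obtained with one final truncation, since quasi-optimality of the HOSVD gives $\|\cH_{\br}(\X^T)-\Xs\|\le(1+\sqrt d)\|\X^T-\Xs\|$.

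\section{Linear Convergence for StoTIHT}\label{sec:conv}

We use the TRIP of~\cite{source}, written with general constants.

\begin{Definition}[TRIP]\label{def:trip}
The operators $\cA$ and $\cA_{b_i}$ satisfy the TRIP at rank $\bm\ell$ with constants $0<\alpha\le\beta$ if
\[
\frac1m\|\cA(\X)\|^2\ge\alpha\|\X\|^2\qquad\text{and}\qquad\frac1b\|\cA_{b_i}(\X)\|^2\le\beta\|\X\|^2
\]
for all $i\in[M]$ and all $\X$ of rank at most $\bm\ell$. The TRIP with constant $\delta$ is the case $\alpha=1-\delta$, $\beta=1+\delta$.
\end{Definition}

Our main result is the following.

\begin{Theorem}\label{thm:main}
Suppose that the TRIP holds at rank $3\bs$ with constants $\alpha,\beta$. Put
\[
\chi=\frac{\beta}{\alpha M\min_ip(i)},\qquad\mu=\frac1{\alpha\chi},\qquad N_k=\prod_{j\ne k}\Big\lceil\frac{n_j}{3s_j}\Big\rceil,
\]
and assume that
\begin{equation}\label{eq:rank}
\sum_{k:\,s_k<n_k}\frac{r_k}{s_k}\,(\chi^2+\chi N_k)\le\frac1{256}.
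\end{equation}
Then, for every $\Xs$ of rank at most $\br$, every $\e$ and every $\X^0$ of rank at most $\bs$, Option I of Algorithm~\ref{alg} satisfies
\[
\big(\EE\|\X^t-\Xs\|^2\big)^{1/2}\le\kappa^t\|\X^0-\Xs\|+\sigma,\qquad
\kappa=1-\frac1{4\chi},\quad\sigma=5\sqrt{\frac{\chi}{\alpha}}\,\frac{\|\e\|}{\sqrt m}.
\]
\end{Theorem}

No assumption is made on the accuracy of the truncation, on the operator norm of $\cA$, or on the singular values of $\Xs$. In the cubic case, $N_k\le(n/s)^{d-1}$ and $12^d\ge512d$, so \eqref{eq:rank} holds whenever
\begin{equation}\label{eq:cubic}
s\ge\max\big\{512\,d\chi^2r,\ 12\,(\chi rn^{d-1})^{1/d}\big\}.
\end{equation}
For uniform sampling, $\chi=(1+\delta)/(1-\delta)$, and any $\delta<1$ is allowed.

The theorem does not follow from matrix results applied to an unfolding, because the TRIP does not imply a matrix restricted isometry property. For example, the orthogonal projection that annihilates $n^{-1/2}\sum_j e_1\otimes e_j\otimes e_j$ satisfies the TRIP at rank $3\bs$ with $\delta=3s/n$, after normalization. Its kernel contains a tensor whose first unfolding has rank one.

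The proof rests on the following estimate for one iteration.

\begin{Lemma}\label{lem:key}
Under the assumptions of Theorem~\ref{thm:main}, let $\X^+$ be the result of one iteration from a fixed $\X$ of rank at most $\bs$. Then
\[
\big(\EE_i\|\X^+-\Xs\|^2\big)^{1/2}\le\kappa\|\X-\Xs\|+\frac98\sqrt\mu\,\frac{\|\e\|}{\sqrt m}.
\]
\end{Lemma}

Two auxiliary lemmas are needed. The first takes the place of the near-optimality assumption and applies to both options.

\begin{Lemma}\label{lem:thr}
Let $\rank(\Xs)\le\br$. For each $k$, let $P_k$ and $V_k$ be projectors such that the range of $V_k$ contains $\col_k(\Xs)$ and the range of $P_k$. Let $\cP$ and $\cV$ be the corresponding products over all modes. For a tensor $\Y$, define
\[
\tau^2=\sum_{k=1}^d\max_Q\|Q_{[k]}\cV\Y\|^2,
\]
where the $k$-th maximum is over projectors $Q\preceq V_k-P_k$ of rank at most $r_k$. Then
\[
\|\cP\Y-\Xs\|\le\|\cV\Y-\Xs\|+\tau .
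\]
\end{Lemma}

\begin{proof}
Let $\W=(\cI-\cP)\Xs$. It is the orthogonal sum of the tensors
\[
\W_k=\Xs\times_1P_1\cdots\times_{k-1}P_{k-1}\times_k(I-P_k),\qquad k\in[d].
\]
The space $\col_k(\W_k)$ lies in $(I-P_k)\col_k(\Xs)$, so its projector is admissible in the $k$-th maximum. By Cauchy--Schwarz, $\langle\W,\cV\Y\rangle\le\tau\|\W\|$. With $\bH=\cV\Y-\Xs$, this gives
\[
\|\W\|^2=\langle\W,\Xs\rangle=\langle\W,\cV\Y\rangle-\langle\W,(\cI-\cP)\bH\rangle\le\|\W\|\big(\tau+\|(\cI-\cP)\bH\|\big).
\]
Since $\cP\Y-\Xs=\cP\bH-\W$ is an orthogonal decomposition,
\[
\|\cP\Y-\Xs\|^2\le\|\cP\bH\|^2+\big(\|(\cI-\cP)\bH\|+\tau\big)^2\le(\|\bH\|+\tau)^2.\qedhere
\]
\end{proof}

The second lemma adapts a blocking argument from compressive sensing; compare \cite[Proposition 3.5]{cosamp}.

\begin{Lemma}\label{lem:block}
Suppose that the TRIP holds at rank $3\bs$. For every projector $Q$ on $\RR^{n_k}$ of rank at most $s_k$ and every $\g\in\RR^b$,
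\[
\frac1b\|Q_{[k]}\cA_{b_i}^*(\g)\|^2\le\beta N_k\|\g\|^2.
\]
\end{Lemma}

\begin{proof}
Let $\W=Q_{[k]}\W$. For each $j\ne k$, partition $[n_j]$ into $\lceil n_j/(3s_j)\rceil$ sets of size at most $3s_j$. This splits $\W$ into $N_k$ tensors $\W_l$ with disjoint supports, each of rank at most $3\bs$. Hence
\[
\|\cA_{b_i}(\W)\|\le\sqrt{b\beta}\sum_l\|\W_l\|\le\sqrt{b\beta N_k}\,\|\W\|.
\]
The claim follows by taking adjoints.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Write
\[
\E=\X-\Xs,\qquad\g_i=\frac{\cA_{b_i}(\E)-\e_{b_i}}{\sqrt b},\qquad\omega=\sqrt\mu\,\frac{\|\e\|}{\sqrt m}.
\]
Then $\nabla f_i(\X)=\cA_{b_i}^*(\g_i)/\sqrt b$. The choice of $\mu$ gives $\gamma_i\beta\le1$ for every $i$. Define $x$ by $\mu\|\cA(\E)\|^2/m=x\|\E\|^2$, with $x=1$ if $\E=\mathbf 0$. The TRIP gives $1/\chi\le x\le1$.

We apply Lemma~\ref{lem:thr}, with $V_k$ the projector onto the sum of $\col_k(\X)$, $\col_k(\Xs)$ and the range of $P_k$. Every tensor in the range of $\cV$ has rank at most $3\bs$. Since $\cV$ depends on $i$, we bound both terms for each fixed $i$ before averaging.

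\emph{The gradient step.} By the TRIP and duality, $\|\cV\nabla f_i(\X)\|^2\le\beta\|\g_i\|^2$. As $\cV\E=\E$,
\begin{align*}
\|\cV\Y-\Xs\|^2&\le\|\E\|^2-2\gamma_i\big\langle\g_i,\cA_{b_i}(\E)/\sqrt b\big\rangle+\gamma_i\|\g_i\|^2\\
&=\|\E\|^2-\frac{\gamma_i}b\|\cA_{b_i}(\E)\|^2+\frac{\gamma_i}b\|\e_{b_i}\|^2.
\end{align*}
Since $p(i)\gamma_i=\mu/M$, the expectation of the last line is $(1-x)\|\E\|^2+\omega^2$. Therefore
\begin{equation}\label{eq:grad}
\big(\EE_i\|\cV\Y-\Xs\|^2\big)^{1/2}\le(1-x/2)\|\E\|+\omega.
\end{equation}

\emph{The truncation.} Modes with $s_k=n_k$ do not contribute to $\tau$. Fix another mode $k$, and let $\lambda$ be the $(s_k+1)$-th largest eigenvalue of $\Gamma_k$. If $Q$ is admissible, then $Q_{[k]}$ commutes with $\cV$ and $QP_k=0$. Thus
\[
\|Q_{[k]}\cV\Y\|^2\le\tr(Q\Gamma_k)\le r_k\lambda.
\]
The span of $s_k+1$ leading eigenvectors of $\Gamma_k$ contains a subspace of dimension $s_k+1-r_k$ that is orthogonal to $\col_k(\Xs)$. By \eqref{eq:rank}, this dimension lies between $s_k/2$ and $s_k$. Let $R$ project onto that subspace. Then $R_{[k]}\Xs=\mathbf 0$, and Lemma~\ref{lem:block} gives
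\[
\frac{s_k}2\lambda\le\|R_{[k]}\Y\|^2=\|R_{[k]}(\E-\gamma_i\nabla f_i(\X))\|^2\le2\|\E\|^2+2N_k\gamma_i\|\g_i\|^2.
\]
Summing over the modes and using \eqref{eq:rank}, we obtain
\[
\tau^2\le\sum_{k:\,s_k<n_k}\frac{4r_k}{s_k}\big(\|\E\|^2+N_k\gamma_i\|\g_i\|^2\big)\le\frac{\|\E\|^2}{64\chi^2}+\frac{\gamma_i\|\g_i\|^2}{64\chi}.
\]
Now $\EE_i\gamma_i\|\g_i\|^2=\mu\|\cA(\E)-\e\|^2/m\le(\sqrt x\|\E\|+\omega)^2$. Together with $1/\chi\le x\le1$, this yields
\begin{equation}\label{eq:tau}
(\EE_i\tau^2)^{1/2}\le\frac{\|\E\|}{8\chi}+\frac{\sqrt x\|\E\|+\omega}{8\sqrt\chi}\le\frac x4\|\E\|+\frac\omega8.
\end{equation}
By Lemma~\ref{lem:thr} and Minkowski's inequality, we may add \eqref{eq:grad} and \eqref{eq:tau}. The result is $(1-x/4)\|\E\|+9\omega/8$, and $1-x/4\le\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $a_t=(\EE\|\X^t-\Xs\|^2)^{1/2}$. Condition on the earlier batch indices and apply Lemma~\ref{lem:key}. Minkowski's inequality gives $a_{t+1}\le\kappa a_t+9\omega/8$. Summing the geometric series gives $a_t\le\kappa^ta_0+9\chi\omega/2$, and the last term is at most $\sigma$.
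\end{proof}

\section{Sharpness of the Working Rank}\label{sec:sharp}

Theorem~\ref{thm:main} uses the TRIP at a higher rank than~\cite{source} does. We now show that the algorithm needs this.

\begin{Theorem}\label{thm:sharp}
In the cubic case, let $0<\delta<1$ and $1\le r\le s\le n/100$. Suppose that
\begin{equation}\label{eq:fail}
512\,D\log(4d+5)\le\frac{\delta^2}{1-\delta^2}\,r\,(n-r-s)^{d-1}.
\end{equation}
Then, for every $M\ge1$, there are operators with batch size $b=O(\delta^{-2}((4s)^d+dns)\log d)$ that satisfy the TRIP with constant $\delta$ at rank $3\bs$, and a unit tensor $\Xs$ of rank $\br$, with the following property. If $\e=\mathbf 0$ and $\X^0=\mathbf 0$, then Option I gives $\X^t=\mathbf 0$ for all $t$, for every sequence of batches and stepsizes.
\end{Theorem}

To compare the two theorems, fix $d$ and $\delta$, put $\chi=(1+\delta)/(1-\delta)$, and let $n\to\infty$ with $r=o(n)$. Write $s_*=(\chi rn^{d-1})^{1/d}$. By \eqref{eq:cubic}, the TRIP guarantees convergence with uniform sampling when
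\[
s\ge12\,s_*.
\]
It does not guarantee convergence when
\[
r\le s\le\delta^{2/d}s_*/70.
\]
Indeed, in this range $D\le2(3/70)^d\delta^2s_*^d$ for large $n$, while the right side of \eqref{eq:fail} is at least $0.98^{d-1}\delta^2s_*^d/4$. For $\delta\ge1/2$, the two thresholds differ by at most an absolute constant factor.

\begin{proof}
We construct an operator for which the gradient at zero has misleading leading singular vectors in two modes. Partition $[n]$ into sets $I_1,I_2,I_3$ of sizes $r$, $s$ and $\ell=n-r-s\ge98s$. Let $\Xs=r^{-1/2}\sum_{j\in I_1}e_j^{\otimes d}$.

\emph{Step 1: an auxiliary tensor.} Let $\G$ have independent standard Gaussian entries on $I_2\times I_3^{d-1}$ and zeros elsewhere. The singular values of a standard Gaussian $p\times q$ matrix with $p\le q$ lie within $\sqrt p+u$ of $\sqrt q$, except with probability $2e^{-u^2/2}$ \cite[Corollary 5.35]{vershynin}. Take $u=\sqrt\ell$. Except with probability $4e^{-\ell/2}$,
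\begin{equation}\label{eq:sv}
\sigma_s(\G^{\{1\}})^2\ge\ell^{d-1}/4>9s\ell^{d-2}\ge\sigma_1(\G^{\{2\}})^2.
\end{equation}
Next apply Lemma~\ref{lem:net} to the inner product of $\G$ with \eqref{eq:param}. Its value at each of the at most $(4d+5)^D$ net points is a centered Gaussian of variance at most one. By a union bound, with probability at least $1/2$,
\begin{equation}\label{eq:gnorm}
\langle\G,\W\rangle^2\le16D\log(4d+5)\,\|\W\|^2\qquad\text{whenever }\rank(\W)\le3\bs.
\end{equation}
Fix $\G$ satisfying \eqref{eq:sv} and \eqref{eq:gnorm}, and let $\widetilde\G$ be $\G$ with its first two modes exchanged. Put
\[
a=1-\delta^2,\qquad h^2=\frac{8a^2}{r\ell^{d-1}},\qquad\Z=h(\G+\widetilde\G).
\]
For a tensor $\W$, write $x=\langle\W,\Xs\rangle$, $\W_\perp=\W-x\Xs$ and $z=\langle\W,\Z\rangle$. The supports of $\Xs$, $\G$ and $\widetilde\G$ are disjoint, and restricting a tensor to a product of index sets does not increase its rank. Hence, if $\rank(\W)\le3\bs$, then \eqref{eq:gnorm} and \eqref{eq:fail} give
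\begin{equation}\label{eq:z}
z^2\le32h^2D\log(4d+5)\,\|\W_\perp\|^2\le\frac{a\delta^2}2\|\W_\perp\|^2.
\end{equation}

\emph{Step 2: the operator.} By \cite[Theorem 2]{rss}, there is a linear map $\cA_0$ with $m_0=O(\delta^{-2}((4s)^d+dns)\log d)$ rows that preserves squared norms within factors $1\pm\delta/2$ on tensors of rank at most $4\bs$. Take $b=m_0+1$ and let every batch be
\[
\cA_{b_i}(\W)=\sqrt b\,\big(\cA_0(\W_\perp),\ \sqrt a\,x+z/\sqrt a\big).
\]
For real $v,w$, Cauchy--Schwarz gives
\[
\frac{v^2}{1+\delta}-\frac{w^2}\delta\le(v+w)^2\le\frac{v^2}{1-\delta}+\frac{w^2}\delta.
\]
Let $\rank(\W)\le3\bs$. Then $\rank(\W_\perp)\le4\bs$, and \eqref{eq:z} implies
\[
(1-\delta)x^2-\tfrac\delta2\|\W_\perp\|^2\le(\sqrt a\,x+z/\sqrt a)^2\le(1+\delta)x^2+\tfrac\delta2\|\W_\perp\|^2.
\]
Adding $\|\cA_0(\W_\perp)\|^2$ proves the TRIP with constant $\delta$.

\emph{Step 3: the iteration.} We have $-\nabla f_i(\mathbf 0)=b^{-1}\cA_{b_i}^*\cA_{b_i}(\Xs)=a\Xs+\Z$. In the first unfolding of this tensor, the three groups of rows $I_1,I_2,I_3$ have disjoint column supports. Its Gram matrix is therefore block diagonal. The $I_1$ block is $(a^2/r)I$. By \eqref{eq:sv}, all $s$ eigenvalues of the $I_2$ block are at least $2a^2/r$, and they exceed every eigenvalue of the $I_3$ block.

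Thus, for any nonzero stepsize, $P_1$ is the coordinate projector onto $I_2$. By symmetry, so is $P_2$. Since $a\Xs+\Z$ vanishes on $I_2\times I_2\times[n]^{d-2}$, its truncation is zero. The iteration therefore stays at zero.
\end{proof}

\section{Linear Convergence for Split-Batch StoTIHT}\label{sec:split}

At the rank \eqref{eq:cubic}, the TRIP needs at least order $rn^{d-1}$ measurements, since the core has that many entries. Option II needs far fewer when the two halves of a batch are independent. In this section we consider the cubic case with $\e=\mathbf 0$ and $p(i)=1/M$. We denote the Hessians of $f_i'$ and $f_i''$ by $\cB_i'$ and $\cB_i''$.

\begin{Theorem}\label{thm:split}
Let $\Sigma$ be a symmetric operator on tensors with $\alpha\cI\preceq\Sigma\preceq\beta\cI$ and $\alpha>0$. Put $\chi=\beta/\alpha$, $\mu=1/\beta$ and $s=\lceil128d\chi^2r\rceil$, and assume $s<n$. Define
\[
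u=6D\log(8d+17),\qquad
\eps=\min\Big\{\frac1{1280\,d\chi^2},\ \frac1{16\chi\sqrt d}\Big(\frac D{sn^{d-1}}\Big)^{1/4}\Big\}.
\]
Suppose that $\cB_i'$ and $\cB_i''$ are independent for each $i$, and that each of these operators $\cB$ satisfies
\begin{equation}\label{eq:jl}
\mathbb P\big(|\langle(\cB-\Sigma)\W_1,\W_2\rangle|>\eps\beta\|\W_1\|\|\W_2\|\big)\le e^{-u}
\end{equation}
for all fixed tensors $\W_1,\W_2$. Then, with probability at least $1-Me^{-D}$, Option II satisfies
\[
\|\X^t-\Xs\|\le\Big(1-\frac1{2\chi}\Big)^t\|\X^0-\Xs\|
\]
simultaneously for all $t$, all $\Xs$ of rank at most $\br$, all $\X^0$ of rank at most $\bs$, and all sequences of batches.
\end{Theorem}

The algorithm does not need to know $\Sigma$. Batches can be reused indefinitely, and $M=1$ is allowed. We first give two applications.

\begin{Corollary}\label{cor}
Fix $d$ and $\chi$, and let $b_*=rn^{d/2}+r^{(d+1)/2}n^{(d-1)/2}$, which is at most $2rn^{d/2}$ when $r^{d-1}\le n$. There is a constant $C=C(d,\chi)$ such that Theorem~\ref{thm:split} applies in each of the following cases.
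\begin{enumerate}
\item The sensing tensors $\mathbf A_j$ are independent with second moment $\Sigma$, they satisfy $\|\langle\mathbf A_j,\W\rangle\|_{\psi_2}\le K\sqrt\beta\|\W\|$ for all $\W$ and some $K\ge1$, and $b\ge CK^4b_*$.
\item Each half-batch is $\sqrt{b/2}\,F\operatorname{diag}(\xi)$ with its own independent vector $\xi$ of uniform signs. Here $F$ is any fixed real $(b/2)\times n^d$ matrix with restricted isometry constant at most $\eps/4$ on $\lceil40(u+3)\rceil$-sparse vectors, and $\Sigma=\cI$. A normalized, randomly subsampled Hadamard or discrete cosine matrix has this property with high probability when $b\ge Cb_*\log^4n$.
\end{enumerate}
\end{Corollary}

\begin{proof}
For fixed $d$ and $\chi$, we have $u/\eps^2=O(D+\sqrt{Dsn^{d-1}})=O(b_*)$. In the first case, Bernstein's inequality \cite[Proposition 5.16]{vershynin} bounds the probability in \eqref{eq:jl} by $2\exp(-cb\eps^2/K^4)$.

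For the second case we use \cite[Theorem 3.1]{krahmer}. It states that a matrix with restricted isometry constant at most $\eps/4$ at order $40\log(4q/\rho)$, after random column signs, preserves the squared norms of $q$ fixed vectors within $1\pm\eps$ with probability at least $1-\rho$. Apply it with $\rho=e^{-u}$ to $\W_1\pm\W_2$, where $\W_1,\W_2$ are unit tensors. Polarization gives \eqref{eq:jl}. Finally, $O(\eps^{-2}k\log^4N)$ random rows of a bounded orthonormal system in dimension $N$ have restricted isometry constant at most $\eps/4$ at order $k$ with high probability \cite[Theorem 12.31]{foucart}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:split}]
Rescale so that $\beta=\mu=1$, and fix a batch. For a tensor $\E$, put
\[
\bH=(\cI-\Sigma)\E,\qquad\Z'=(\Sigma-\cB')\E,\qquad\Z''=(\Sigma-\cB'')\E.
\]
Let $\eps'=4\eps^2\sqrt{1+sn^{d-1}/D}$. The choices of $\eps$ and $s$ give
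\begin{equation}\label{eq:small}
16\eps+\eps'\le20\eps+4\eps^2\sqrt{\frac{sn^{d-1}}D}\le\frac1{32d\chi^2},\qquad\frac{4r}s\le\frac1{32d\chi^2}.
\end{equation}

\emph{Step 1: uniform estimates.} We claim that, except with probability $e^{-D}$,
\begin{align}
|\langle\Z',\W\rangle|,\ |\langle\Z'',\W\rangle|&\le2\eps,\label{eq:a}\\
|\langle\Z',Q_{[k]}\bH\rangle|,\ |\langle\Z'',Q_{[k]}\bH\rangle|&\le2\eps,\label{eq:b}\\
|\langle Q_{[k]}\Z',\Z''\rangle|&\le\eps'\label{eq:c}
\end{align}
for all unit $\E,\W$ of rank at most $3\bs$, all $k$, and all projectors $Q$ of rank at most $s$.

Treat the two occurrences of $\E$ in \eqref{eq:b} and \eqref{eq:c} as separate variables. Parametrize the tensors by \eqref{eq:param}, and write $Q=U\widetilde U^\top$ with $n\times s$ matrices of operator norm at most one. Each inner product is now multilinear in at most $2d+4$ arguments of total dimension at most $3D$. By Lemma~\ref{lem:net}, it suffices to prove half of each bound at no more than $(8d+17)^{3D}$ fixed points. For \eqref{eq:a} and \eqref{eq:b}, each point needs one application of \eqref{eq:jl}.

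Now fix a net point for \eqref{eq:c}. The norm of $Q_{[k]}\Z'$ is at most that of the projection of $\Z'$ onto a fixed space of dimension at most $sn^{d-1}$. Split this space into at most $q=\lceil sn^{d-1}/D\rceil$ orthogonal subspaces of dimension at most $D$. By Lemma~\ref{lem:net} with $p=1$ and at most $q5^D$ applications of \eqref{eq:jl}, each component has norm at most $2\eps$. Hence $\|Q_{[k]}\Z'\|\le2\eps\sqrt q$. This tensor is independent of $\cB''$. One more application of \eqref{eq:jl}, conditional on $\cB'$, gives
\[
|\langle Q_{[k]}\Z',\Z''\rangle|\le2\eps^2\sqrt q\le\eps'/2.
\]
Since $q\le n^d\le e^D$, the total failure probability is at most
\[
(8d+17)^{3D}\big(2+2d+d(q5^D+1)\big)e^{-u}\le(8d+17)^{5D}e^{-u}\le e^{-D}.
\]
This proves the claim. After a union bound over the batches, the rest of the proof is deterministic.

\emph{Step 2: the discarded eigenvalues.} Let $\E=\X^t-\Xs$. If $\E=\mathbf 0$, then $\Y'=\Y''=\Xs$ and $\X^{t+1}=\Xs$. Otherwise, by homogeneity, assume $\|\E\|=1$. Then $\|\bH\|\le1-1/\chi$ and
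\[
\Y'=\Xs+\bH+\Z',\qquad\Y''=\Xs+\bH+\Z'',\qquad\Y=(\Y'+\Y'')/2.
\]
For every projector $Q$, we have $\tr(Q\Gamma_k)=\langle Q_{[k]}\Y',\Y''\rangle$. Choose $\cV$, $\lambda$ and $R$ as in the proof of Lemma~\ref{lem:key}. By \eqref{eq:b} and \eqref{eq:c},
\[
(s+1-r)\lambda\le\tr(R\Gamma_k)=\langle R_{[k]}(\bH+\Z'),\bH+\Z''\rangle\le1+4\eps+\eps'\le2.
\]
Thus $\lambda\le4/s$. Every $Q$ that is admissible in Lemma~\ref{lem:thr} therefore satisfies $\tr(Q\Gamma_k)\le4r/s$.

\emph{Step 3: the truncation.} Fix such a $Q$ and write $\cV^\perp=\cI-\cV$. By \eqref{eq:a}, both $\|\cV\Z'\|$ and $\|\cV\Z''\|$ are at most $2\eps$. Since $Q_{[k]}$ commutes with $\cV$ and $\cV^\perp\Xs=\mathbf 0$,
\begin{align*}
\tr(Q\Gamma_k)={}&\|Q_{[k]}\cV\Y\|^2-\tfrac14\|Q_{[k]}\cV(\Z'-\Z'')\|^2+\|Q_{[k]}\cV^\perp\bH\|^2\\
&+\langle Q_{[k]}\cV^\perp\bH,\Z'+\Z''\rangle+\langle Q_{[k]}\cV^\perp\Z',\Z''\rangle.
\end{align*}
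The second term is at least $-4\eps^2$, and the third is nonnegative. Substitute $\cV^\perp=\cI-\cV$ in the last two terms. By \eqref{eq:a}--\eqref{eq:c}, their absolute values are at most $8\eps$ and $\eps'+4\eps^2$, respectively. Using \eqref{eq:small}, we conclude that
\[
\|Q_{[k]}\cV\Y\|^2\le\frac{4r}s+16\eps+\eps'\le\frac1{16d\chi^2}.
\]
Hence $\tau\le1/(4\chi)$. Also $\|\cV\Y-\Xs\|\le\|\bH\|+2\eps$. Lemma~\ref{lem:thr} now gives
\[
\|\X^{t+1}-\Xs\|\le1-\frac1\chi+2\eps+\frac1{4\chi}\le1-\frac1{2\chi}.
\]
Iterating this bound completes the proof.
\end{proof}

\section{Conclusion}\label{sec:conc}

We have proved global linear convergence of StoTIHT with the truncated HOSVD under the TRIP alone, and have determined the required working rank up to a constant factor. Selecting the subspaces from two independent half-batches reduces this rank to $O(r)$. For fixed rank, it reduces the batch size to order $n^{d/2}$, up to logarithms, for fast structured measurements as well as subgaussian ones.

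Our lower bound concerns the HOSVD and does not exclude better thresholding operators. The split-batch guarantee is for noiseless data, and neither convergence theorem gives a useful bound for batches of constant size.

\end{document}
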